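# A Note on the Best Lipschitz Constants for Gradients of Semidefinite Merit Functions in Schatten Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider merit functions for $n\times n$ semidefinite complementarity that dominate half the squared distance to the complementarity set. Measure distances and Lipschitz constants in the Schatten $p$-norm, $2\le p\le\infty$, and put $q=\min\{p,2+\ln n\}$. We show that the best Lipschitz constant of the gradient is of order $q^3$ among all functions of the matrix-valued Fischer-Burmeister residual. Among all merit functions it is of order $q$. The latter order is attained by an explicit function that has no spurious stationary points on differentiable monotone problems.

## 1 Introduction

The semidefinite complementarity problem (SDCP) asks for a symmetric matrix $X$ such that $X$ and $F(X)$ are positive semidefinite and $XF(X)=0$. A merit function turns it into an unconstrained minimization problem. Let $\Phi$ be the Fischer-Burmeister (FB) function and $\Psi$ half its squared Frobenius norm. Tseng [15] showed that $\Psi$ is differentiable and creates no spurious stationary points when $F$ is differentiable and monotone. Sim, Sun and Ralph [14] then proved that $\nabla\Psi$ is Lipschitz continuous. Their theorem was carried over to second-order cones in [5] and to Euclidean Jordan algebras in [10].

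All these results use the Euclidean norm. First-order methods can also be run in other norms, such as the spectral norm, and the step size then depends on the Lipschitz constant in that norm. In this note, we determine how small this constant can be in the Schatten $p$-norm. The scale is fixed by requiring the merit function to dominate half the squared distance to the complementarity set. For $2\le p\le\infty$ and $q=\min\{p,2+\ln n\}$, the answers are as follows, up to absolute constants.

| Class of merit functions | Best Lipschitz constant of the gradient |
|---|---|
| multiples of $\Psi$ | at least $n^{1-2/p}$ |
| $h(\Phi)$, with $h$ arbitrary | $q^3$ |
| all merit functions | $q$ |
| those without spurious stationary points on differentiable monotone problems | $q$ |

In the spectral norm, therefore, the FB function cannot be pushed below $\ln^3n$, although $\ln n$ is achievable. The cubic lower bound persists if $\Phi$ is replaced by any orthogonally equivariant square system that is a $C^1$ submersion at strictly complementary pairs. We know of no earlier published lower bounds for these classes.

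Several ideas come from elsewhere. The cubic upper bound uses the smoothing of [14], together with Davies' use of triangular truncation for the matrix absolute value [6]. Averaging over signs and passing from $p$ to $q$ are standard for smooth norms; see [9]. Frobenius-norm forms of the error bound for $\Phi$ follow from [3, 7]. Our new merit function is inspired by the implicit Lagrangian [12] and by regularization through infimal convolution [4, 11]. Such regularization applies to arbitrary sets, but does not by itself control stationary points.

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the semidefinite order $\succeq$. We write $A\circ B=(AB+BA)/2$, $|Z|=(Z^2)^{1/2}$ and $Z_\pm=(|Z|\pm Z)/2$. The entrywise product is denoted by $\odot$. The Schatten norm $\|M\|_p$ is the $\ell_p$-norm of the singular values of $M$. For a pair $z=(X,Y)$ we put $\|z\|_p=\|(X^2+Y^2)^{1/2}\|_p$, which is the Schatten norm of $X$ stacked on $Y$. Finally,
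$$\mathcal M=\{(X,Y):X\succeq0,\ Y\succeq0,\ XY=0\},\qquad d_p(z)=\min_{y\in\mathcal M}\|z-y\|_p .$$

## 2 Preliminaries

**Definition 2.1** *A $p$-merit function is a differentiable $f:S^n\times S^n\to\Re$ that vanishes on $\mathcal M$ and satisfies $f\ge\frac12d_p^2$. For differentiable $f$, let $L_p(f)$ be the least $L\in[0,\infty]$ such that*
$$\langle\nabla f(z)-\nabla f(z'),H\rangle\le L\|z-z'\|_p\|H\|_p\quad\text{for all }z,z',H.$$

A $p$-merit function has zero gradient on $\mathcal M$. Hence $f\le\frac12L_p(f)d_p^2$, and $L_p(f)\ge1$. We also have $f(z+H)+f(z-H)\le2f(z)+L_p(f)\|H\|_p^2$. By induction, for $z_0\in\mathcal M$ and independent uniform signs $\varepsilon_l$,
$$\mathbb E\,f\Big(z_0+\sum_l\varepsilon_lH_l\Big)\le\frac{L_p(f)}2\sum_l\|H_l\|_p^2. \tag{1}$$

Until the closing remarks, $2\le p\le\infty$ and $q=\min\{p,2+\ln n\}$. Then $\|z\|_p\le\|z\|_q\le e\|z\|_p$. Consequently,
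$$\text{every $q$-merit function $f$ is a $p$-merit function, and }L_p(f)\le e^2L_q(f). \tag{2}$$

**Definition 2.2** *A regular residual is a map $\phi:S^n\times S^n\to S^n$ such that*

1. *$\phi$ vanishes on $\mathcal M$;*
2. *$\phi(QXQ^T,QYQ^T)=Q\phi(X,Y)Q^T$ for all orthogonal $Q$;*
3. *near every $(X,Y)\in\mathcal M$ with $X+Y\succ0$, $\phi$ is $C^1$ and its derivative is onto.*

Examples are the FB function $\Phi(X,Y)=(X^2+Y^2)^{1/2}-X-Y$ and the natural residual $X-(X-Y)_+$. At the pairs in condition 3, their derivatives send $(U,U)$ to $-U$ and $U$, respectively.

We use the following known facts.

**(F1)** [2] For matrices of equal size, $\|R+H\|_q^2+\|R-H\|_q^2\le2\|R\|_q^2+2(q-1)\|H\|_q^2$.

**(F2)** If $A\succeq B\succeq0$, then $A^{1/2}\succeq B^{1/2}$. Moreover, by [1], $\|A^{1/2}-B^{1/2}\|_q\le\|(A-B)^{1/2}\|_q$.

**(F3)** [8, Chapter III] There is an absolute constant $\kappa$ such that $\|(\mathrm{sgn}(j-i)M_{ij})_{ij}\|_q\le\kappa q\|M\|_q$ for all square $M$.

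**(F4)** [13] If $T$ is upper triangular, then $\sum_{i\le j}|T_{ij}|/(j-i+1)\le\pi\|T\|_1$.

**(F5)** If $P\succeq0$ has unit diagonal, then $M\mapsto P\odot M$ is a contraction in every Schatten norm.

To motivate the new merit function, let $C=(X^2+Y^2)^{1/2}$ and $\Phi=\Phi(X,Y)$. By (F2) and direct expansion,
$$A:=X+\Phi=C-Y\succeq0,\qquad B:=Y+\Phi=C-X\succeq0,\qquad A\circ B=\tfrac12\Phi^2. \tag{3}$$
We relax these relations and then optimize over $A$ and $B$.

**Definition 2.3** *Let $\Omega$ be the set of $\omega=(A,B,\Sigma,\mu)\in(S^n)^3\times\Re$ such that*
$$\begin{bmatrix}A&\mu I\\ \mu I&B\end{bmatrix}\succeq0,\qquad \Sigma\succeq\mu^2I,\qquad \Sigma\succeq A\circ B. \tag{4}$$
*For $z=(X,Y)$, put*
$$\Xi(z,\omega)=(X-A)^2+(Y-B)^2+\Sigma,\qquad \delta(z,\omega)=\big(\|\Xi(z,\omega)\|_{q/2}+\mu^2\big)^{1/2},$$
$$\rho(z)=\min_{\omega\in\Omega}\ \{\delta(z,\omega)-\mu/2\}.$$

The objective is at least $\delta/2$, so the minimum is attained. Every minimizer has $\mu\ge0$, because (4) is unchanged when $\mu$ changes sign. The variable $\mu$ serves to exclude spurious stationary points.

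## 3 The proofs

We begin with the lower bounds. In Lemmas 3.1–3.3 we assume $q\ge5$, and set $s=\lfloor q/4\rfloor$ and $m=2^s$. Then
$$s\ge q/8,\qquad 2m^2\le2^{1+q/2}\le e^{q-2}\le n,\qquad (2m^2)^{2/p}\le4. \tag{5}$$
Split the coordinates of $\Re^n$ into $2m$ groups of size $m$, labelled $1,\dots,m,1',\dots,m'$, and a possibly empty remainder. With $\Delta=\mathrm{diag}(2,4,\dots,2^m)\otimes I_m$, let
$$X_0=\mathrm{diag}(\Delta,0,I),\qquad Y_0=\mathrm{diag}(0,\Delta,0),\qquad z_0=(X_0,Y_0).$$
For $M\in\Re^{m^2\times m^2}$, write
$$\widehat M=\begin{bmatrix}0&M&0\\M^T&0&0\\0&0&0\end{bmatrix}.$$
Fix a regular residual $\phi$ and let $\Lambda=\phi'(z_0)$. For $R\in S^n$, let $R_{ij'}$ be its $m\times m$ block in position $(i,j')$.

**Lemma 3.1** *There are real numbers $w_{ij}\ne0$ such that, for all $U,V\in S^n$,*
$$(\Lambda(U,V))_{ij'}=a_{ij}U_{ij'}+b_{ij}V_{ij'},\qquad\text{where }(a_{ij},b_{ij})=\frac{w_{ij}}{\sqrt{4^i+4^j}}\,(2^j,2^i).$$
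*If $U$ and $V$ are both of the form $\widehat M$, then so is $\Lambda(U,V)$.*

**Proof.** Conjugation by an orthogonal matrix that is block diagonal for the above groups fixes $z_0$, so it commutes with $\Lambda$. Let $\mathcal J_\alpha$ be conjugation by the matrix that is $-I$ on group $\alpha$ and $I$ elsewhere. The map $\frac14(1-\mathcal J_i)(1-\mathcal J_{j'})$ keeps the blocks $(i,j')$ and $(j',i)$ and erases the others. Since it commutes with $\Lambda$, the last assertion follows. For the same reason, $(\Lambda(U,V))_{ij'}=\ell_1(U_{ij'})+\ell_2(V_{ij'})$ with linear maps $\ell_1,\ell_2$.

Conjugating within group $i$ or group $j'$ gives $\ell_k(P)=P\ell_k(I)=\ell_k(I)P$ for every orthogonal $P$. The orthogonal matrices span $\Re^{m\times m}$, so $\ell_1$ and $\ell_2$ are multiplications by scalars $a_{ij}$ and $b_{ij}$.

For skew-symmetric $G$, $\phi$ vanishes along the curve $(e^{tG}X_0e^{-tG},e^{tG}Y_0e^{-tG})$. The tangent at $t=0$ has $(i,j')$ blocks $-2^iG_{ij'}$ and $2^jG_{ij'}$. Hence $2^ia_{ij}=2^jb_{ij}$. Finally, $(a_{ij},b_{ij})\neq0$ because $\Lambda$ is onto. **QED**

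Put $w=\min_{i,j}|w_{ij}|$. The next lemma needs no assumption on the outer function.

**Lemma 3.2** *Let $f=h(\phi)$ be a $p$-merit function, where $h:S^n\to\Re$. If $\Lambda H=\widehat M$, then*
$$\liminf_{t\downarrow0}\frac{f(z_0+tH)}{t^2}\ge\frac{\|M\|_\infty^2}{2w^2}.$$

**Proof.** Choose $i,j$ with $|w_{ij}|=w$, and unit vectors $u,v$ supported in groups $i$ and $j'$. The quadratic function
$$g(X,Y)=u^TXYv\big/\sqrt{4^i+4^j}$$
vanishes on $\mathcal M$. By Lemma 3.1,
$$g'(z_0)(U,V)=\frac{2^ju^TUv+2^iu^TVv}{\sqrt{4^i+4^j}}=\frac{u^T\Lambda(U,V)v}{w_{ij}}.$$
The absolute value of this expression is at most $(v^T(U^2+V^2)v)^{1/2}\le\|(U,V)\|_p$.

Take unit vectors $x,y$ with $x^TMy=\|M\|_\infty$, and an orthogonal $Q$ sending $(x,0,0)$ to $u$ and $(0,y,0)$ to $v$. Then $u^TQ\widehat MQ^Tv=\|M\|_\infty$. Since $\Lambda$ is onto, $\phi$ has a local $C^1$ right inverse $\sigma$ with $\sigma(0)=z_0$. Put
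$$z_t=\sigma\big(Q\phi(z_0+tH)Q^T\big).$$
Then $z_t=z_0+tH'+o(t)$ with $\Lambda H'=Q\widehat MQ^T$. Therefore $|g(z_t)|=t\|M\|_\infty/w+o(t)$.

Let $y_t\in\mathcal M$ be nearest to $z_t$. Both points are within $O(t)$ of $z_0$, so
$$|g(z_t)|=|g(z_t)-g(y_t)|\le d_p(z_t)+O(t^2).$$
By equivariance, the conjugated pair $Q^Tz_tQ$ has the same residual as $z_0+tH$. Hence
$$f(z_0+tH)=f(Q^Tz_tQ)\ge\tfrac12d_p(z_t)^2,$$
and the claim follows. **QED**

Regard $a=(a_{ij})$ and $b=(b_{ij})$ as $m\times m$ matrices, and let
$$K=\max_{\|M\|_\infty\le1}\max\{\|a\odot M\|_\infty,\|b\odot M\|_\infty\}.$$

**Lemma 3.3** $K\ge ws/26$.

**Proof.** Testing on matrix units gives $|b_{ij}|\le K$. Thus $|a_{ij}|\le2^{j-i}K$ for $j<i$, while $|a_{ij}|\ge w/\sqrt2$ for $j\ge i$. With $\mathbf 1$ the vector of ones, duality gives
$$\|a\|_1=\max_{\|M\|_\infty\le1}\mathbf 1^T(a\odot M)\mathbf 1\le mK.$$
The upper triangular part $T$ of $a$, including the diagonal, therefore satisfies
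$$\|T\|_1\le mK+K\sum_{j<i}2^{j-i}\le2mK.$$
Also $\sum_{i\le j}(j-i+1)^{-1}\ge\ln(m!)\ge\frac m2\ln m$. By (F4),
$$\frac w{\sqrt2}\cdot\frac m2\ln m\le2\pi mK.$$
Since $\ln m=s\ln2$, the claim follows. **QED**

**Theorem 3.1** *There is an absolute constant $c_0>0$ such that, for all $n$, all $2\le p\le\infty$ and every $p$-merit function $f$:*

*(a) $L_p(f)\ge c_0q$;*

*(b) $L_p(f)\ge c_0q^3$ if $f=h(\phi)$ for some regular residual $\phi$ and some function $h$.*

**Proof.** Since $L:=L_p(f)\ge1$, we may assume $q\ge5$ and $L<\infty$. Let $D_1,\dots,D_s$ be diagonal $m\times m$ sign matrices such that each vector in $\{-1,1\}^s$ equals $((D_1)_{kk},\dots,(D_s)_{kk})$ for some $k$. For every choice of signs, $D_\varepsilon=\sum_l\varepsilon_lD_l$ then has spectral norm $s$ and has $-s$ as an eigenvalue.

(a) Apply (1) at the origin with $H_l=(\mathrm{diag}(D_l,0),0)$. The eigenvalue $-s$ forces $d_p(\sum_l\varepsilon_lH_l)\ge s$, and $\|H_l\|_p^2\le4$ by (5). Hence $L\ge s/4$.

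(b) Suppose that $K=\|a\odot M\|_\infty$ with $\|M\|_\infty\le1$, and put $H_l=(\widehat{M\otimes D_l},0)$. If $K$ is attained by $b$ instead, use the second component and argue in the same way. By (5), $\|H_l\|_p^2\le4$. By Lemma 3.1,
$$\Lambda\Big(\sum_l\varepsilon_lH_l\Big)=\widehat{M_\varepsilon},\qquad M_\varepsilon=(a\odot M)\otimes D_\varepsilon,\qquad\|M_\varepsilon\|_\infty=Ks.$$
Apply (1) at $z_0$ to the directions $tH_l$, divide by $t^2$, and use Lemma 3.2. This gives $K^2s^2/(2w^2)\le2Ls$. By Lemma 3.3, $L\ge s^3/(4\cdot26^2)$.

Both assertions now follow from $s\ge q/8$. **QED**

The two upper bounds share the next two lemmas. The first is standard.

**Lemma 3.4** *Let $f$ be continuous on a finite-dimensional normed space, and let $\alpha,\beta\ge0$. Suppose that*
$$-\alpha\|H\|^2\le f(z+H)+f(z-H)-2f(z)\le\beta\|H\|^2\quad\text{for all }z,H.$$
*Then $f$ is differentiable, and its gradient is $(\alpha+\beta)$-Lipschitz into the dual norm.*

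**Proof.** Mollifications $f_\eta$ of $f$ satisfy the same inequalities, so $-\alpha\|H\|^2\le f_\eta''[H,H]\le\beta\|H\|^2$. Polarization gives $|f_\eta''[H,H']|\le\alpha+\beta$ for unit vectors $H,H'$. Since $f_\eta\to f$ locally uniformly, the gradients are locally bounded uniformly in $\eta$. The Arzelà–Ascoli theorem finishes the proof. **QED**

**Lemma 3.5** *If $A,B,\Sigma\succeq0$ and $A\circ B\preceq\Sigma$, then $d_q(A,B)\le2\|\Sigma^{1/2}\|_q$.*

**Proof.** Let $Z=A-B$ and $R=\frac12(A+B-|Z|)$. Then $(A-R,B-R)=(Z_+,Z_-)\in\mathcal M$, so $d_q(A,B)\le\sqrt2\|R\|_q$.

We have $(A+B)^2=Z^2+4A\circ B\preceq Z^2+4\Sigma$. By (F2),
$$R\preceq D:=\tfrac12\big((Z^2+4\Sigma)^{1/2}-|Z|\big),\qquad D\succeq0,\qquad\|D\|_q\le\|\Sigma^{1/2}\|_q .$$
Let $E$ be the orthogonal projection onto the range of $Z_+$, and let $J=2E-I$. Then
$$R+JRJ=2EBE+2(I-E)A(I-E)\succeq0,$$
so $-R\preceq JRJ\preceq JDJ$. By monotonicity of eigenvalues, $\|R_+\|_q$ and $\|R_-\|_q$ are both at most $\|D\|_q$. Hence $\|R\|_q\le\sqrt2\|D\|_q$. **QED**

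**Theorem 3.2** *For all $n$ and $2\le p\le\infty$, $f=4\|\Phi\|_q^2$ is a $p$-merit function with $L_p(f)\le c_1q^3$, where $c_1$ is an absolute constant.*

**Proof.** By (2), it suffices to work in the $q$-norm. Lemma 3.5 and (3) give
$$d_q(X,Y)\le\|(\Phi,\Phi)\|_q+\sqrt2\|\Phi\|_q=2\sqrt2\|\Phi\|_q,$$
so $f\ge\frac12d_q^2$.

Let $\nu(R)=\frac12\|R\|_q^2$. By convexity, (F1) and Lemma 3.4, $\nabla\nu$ is $(q-1)$-Lipschitz. As in [14], take $\epsilon>0$ and put
$$C=(X^2+Y^2+\epsilon I)^{1/2},\qquad R=C-X-Y,\qquad\mathcal L_C(Z)=CZ+ZC.$$
Let $(X,Y)$ move along a line with direction $(U,V)$, where $\|(U,V)\|_q=1$, and denote derivatives by dots. Then
$$\mathcal L_C(\dot C)=CW+W^TC,\qquad\mathcal L_C(\ddot C)=2(U^2+V^2-\dot C^2),$$
where $W=C^{-1}(XU+YV)$. Since $C^{-1}[X\ \ Y]$ is a contraction, $\|W\|_q\le1$.

At a given point of the line, choose a basis in which $C=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. The matrices
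$$P_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\qquad P'_{ij}=\frac{\min\{\lambda_i,\lambda_j\}}{\sqrt{\lambda_i\lambda_j}}$$
are positive semidefinite with unit diagonal. We have
$$\dot C_{ij}=\frac{W_{ij}+W_{ji}}2+\mathrm{sgn}(j-i)(1-P_{ij}P'_{ij})\frac{W_{ij}-W_{ji}}2 .$$
By (F3) and (F5), $\|\dot C\|_q\le\beta:=1+2\kappa q$. Hence $\|\dot R\|_q\le\beta+2$.

Next, $X^2,Y^2\preceq C^2$ implies $R^2\preceq9C^2$, and so $|R|\preceq3C$. Thus $\Gamma=|R|^{1/2}C^{-1/2}$ satisfies $\|\Gamma\|_\infty^2\le3$. Let $S=\|R\|_q^{2-q}\,\mathrm{sgn}(R)|R|^{q-2}$, with $S=0$ if $R=0$. Then $\nabla\nu(R)=|R|^{1/2}S|R|^{1/2}$, and $S$ has norm at most one in the norm dual to $\|\cdot\|_{q/2}$. Moreover,
$$2\mathcal L_C^{-1}(\nabla\nu(R))=P\odot(\Gamma^TS\Gamma).$$
Since $\mathcal L_C$ is self-adjoint, (F5) gives
$$|\langle\nabla\nu(R),\ddot C\rangle|\le3\|U^2+V^2-\dot C^2\|_{q/2}\le3(1+\beta^2).$$

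The derivative $\langle\nabla\nu(R),\dot R\rangle$ of $\nu(R)$ is therefore Lipschitz along the line, with constant
$$\gamma=(q-1)(\beta+2)^2+3(1+\beta^2).$$
So second differences of $\nu(R)$ with increment $H$ are at most $\gamma\|H\|_q^2$ in absolute value. This bound survives as $\epsilon\to0$. By Lemma 3.4, $f$ is differentiable and $L_q(f)\le16\gamma$. **QED**

It remains to analyze $\rho$.

**Lemma 3.6** *We have $d_q/6\le\rho\le d_q$. The function $\frac12\rho^2$ is differentiable, and $L_q(\frac12\rho^2)\le q+1$.*

**Proof.** The number $\|\Xi\|_{q/2}^{1/2}$ is the $q$-norm of the matrix obtained by stacking $X-A$, $Y-B$ and $\Sigma^{1/2}$. Hence $\delta(\cdot,\omega)$ is convex and 1-Lipschitz, and $\rho$ is 1-Lipschitz. For $z\in\mathcal M$, the choice $\omega=(X,Y,0,0)$ gives $\rho(z)=0$. Thus $\rho\le d_q$. Conversely, at a minimizer, Lemma 3.5 gives
$$d_q(z)\le\|z-(A,B)\|_q+2\|\Sigma^{1/2}\|_q\le3\delta\le6\rho(z).$$

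We first bound second differences from above. Let $\omega$ be optimal at $z$, and write $\delta=\delta(z,\omega)$ and $\delta^\pm=\delta(z\pm H,\omega)$. Convexity gives $\delta^++\delta^-\ge2\delta$, and (F1) gives
$$(\delta^+)^2+(\delta^-)^2\le2\delta^2+2(q-1)\|H\|_q^2.$$
Since $\mu\ge0$,
$$\rho(z+H)^2+\rho(z-H)^2\le\sum_\pm(\delta^\pm-\mu/2)^2\le2\rho(z)^2+2(q-1)\|H\|_q^2. \tag{6}$$

For the bound from below, let $H=(U,V)$. Write minimizers at $z\pm H$ as
$$\omega^\pm=(A\pm A',\,B\pm B',\,\Sigma^\pm,\,\mu\pm\mu'),$$
and put $\Sigma=\frac12(\Sigma^++\Sigma^-)+\frac14(A'-B')^2$. Averaging the last constraint in (4) gives
$$A\circ B+A'\circ B'\preceq\tfrac12(\Sigma^++\Sigma^-).$$
Since $-A'\circ B'\preceq\frac14(A'-B')^2$, we get $A\circ B\preceq\Sigma$. The other two constraints follow by averaging. Thus $\omega=(A,B,\Sigma,\mu)\in\Omega$, and $\mu\ge0$.

Now $A'-B'=(A'-U)+(V-B')+U-V$. By operator convexity of the square,
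$$\tfrac14(A'-B')^2\preceq(U-A')^2+(V-B')^2+U^2+V^2.$$
Expanding the squares in $\Xi(z\pm H,\omega^\pm)$, we obtain
$$0\preceq\Xi(z,\omega)\preceq\tfrac12\sum_\pm\Xi(z\pm H,\omega^\pm)+U^2+V^2 .$$
Write $\rho(z\pm H)=t\pm t'$, so that $t\ge0$ and $|t'|\le\|H\|_q$. Taking norms gives
$$\begin{aligned}(\rho(z)+\mu/2)^2\le\delta(z,\omega)^2&\le\tfrac12\sum_\pm\delta(z\pm H,\omega^\pm)^2-\mu'^2+\|H\|_q^2\\
&=(t+\mu/2)^2+(t'+\mu'/2)^2-\mu'^2+\|H\|_q^2\\
&\le(t+\mu/2)^2+2t'^2+\|H\|_q^2 .\end{aligned}$$
If $\rho(z)\ge t$, then $\mu\ge0$ yields $\rho(z)^2\le t^2+2t'^2+\|H\|_q^2$. If $\rho(z)<t$, the same inequality is trivial. Therefore
$$\rho(z+H)^2+\rho(z-H)^2=2(t^2+t'^2)\ge2\rho(z)^2-4\|H\|_q^2. \tag{7}$$
By (6) and (7), Lemma 3.4 applies to $\frac12\rho^2$ with $\alpha=2$ and $\beta=q-1$. **QED**

The next lemma is the analogue for $\rho$ of the sign property that Tseng [15] established for $\Psi$.

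**Lemma 3.7** *If $z\notin\mathcal M$, then $\langle\nabla_X\rho(z),\nabla_Y\rho(z)\rangle>0$.*

**Proof.** By Lemma 3.6, $\rho(z)>0$ and $\rho$ is differentiable at $z$. Since $\rho$ is positively homogeneous, $\langle\nabla\rho(z),z\rangle=\rho(z)$. Hence $\nabla\rho(z)\ne0$.

Let $\omega$ be a minimizer. Then $\Xi\ne0$, for otherwise $\Sigma=0$, $\mu=0$ and $\rho(z)=0$. So $\delta$ is $C^1$ near $(z,\omega)$. When $q=2$, we read $\|\Xi\|_1$ here as $\mathrm{Trace}\,\Xi$, which is its value on $\Omega$. The function $\delta(\cdot,\omega)-\mu/2$ touches $\rho$ from above at $z$, so
$$(G_X,G_Y):=\nabla_z\|\Xi\|_{q/2}=2\delta\,\nabla\rho(z)\ne0 .$$

For large $\tau$, the derivatives of all three constraints in (4) in the direction $(I,I,\tau I,0)$ are positive definite. Thus Robinson's constraint qualification holds. Multiply the objective by the constant $2\delta(z,\omega)$. The Karush–Kuhn–Tucker conditions then provide multipliers
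$$N=\begin{bmatrix}N_1&N_0\\N_0^T&N_2\end{bmatrix}\succeq0,\qquad W_0\succeq0,\qquad W\succeq0$$
such that
$$G_X=W\circ B-N_1,\qquad G_Y=W\circ A-N_2,\qquad 2\,\mathrm{Trace}\,N_0=2\mu(1+\mathrm{Trace}\,W_0)-\delta, \tag{8}$$
$$N\begin{bmatrix}A&\mu I\\\mu I&B\end{bmatrix}=0,\qquad W(\Sigma-A\circ B)=0. \tag{9}$$

If $\mu=0$, put $B_1=B$. If $\mu>0$, then $A,B\succ0$, and we put $B_1=B-\mu^2A^{-1}$. In both cases $B_1\succeq0$ and $A\circ B_1=A\circ B-\mu^2I$. Expanding and using (9),
$$\langle W\circ B_1,W\circ A\rangle=\tfrac12\mathrm{Trace}(WAWB_1)+\tfrac12\mathrm{Trace}\big(W^2(\Sigma-\mu^2I)\big)\ge0. \tag{10}$$

Suppose first that $\mu=0$. Then (9) gives $N_1A=N_2B=0$. By (8) and (10),
$$\langle G_X,G_Y\rangle\ge\langle N_1,N_2\rangle\ge0 .$$
If $\langle N_1,N_2\rangle=0$, there is an orthonormal basis in which $(N_1)_{kk}(N_2)_{kk}=0$ for every $k$. Since $N\succeq0$, every $(N_0)_{kk}$ then vanishes. This contradicts $2\,\mathrm{Trace}\,N_0=-\delta<0$. Hence $\langle G_X,G_Y\rangle>0$.

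Suppose now that $\mu>0$. Then (9) gives
$$N_0^T=-\mu N_2A^{-1},\qquad N_1=\mu^2A^{-1}N_2A^{-1},\qquad N_2B_1=0 .$$
It follows from (8) that $G_X=W\circ B_1+\mu^2A^{-1}G_YA^{-1}$. Since $\langle W\circ B_1,N_2\rangle=0$, (10) yields
$$\langle G_X,G_Y\rangle\ge\mu^2\|A^{-1/2}G_YA^{-1/2}\|_2^2 .$$
By symmetry, also $\langle G_X,G_Y\rangle\ge\mu^2\|B^{-1/2}G_XB^{-1/2}\|_2^2$. At least one of these two bounds is positive. **QED**

**Theorem 3.3** *For all $n$ and $2\le p\le\infty$, $f=18\rho^2$ is a $p$-merit function with $L_p(f)\le36e^2(q+1)$. If $F:S^n\to S^n$ is differentiable and monotone, then every stationary point of $X\mapsto f(X,F(X))$ solves the SDCP.*

**Proof.** The first assertion follows from Lemma 3.6 and (2). At a stationary point, $\nabla_Xf+F'(X)^*\nabla_Yf=0$. By monotonicity,
$$\langle\nabla_Xf,\nabla_Yf\rangle=-\langle\nabla_Yf,F'(X)\nabla_Yf\rangle\le0 .$$
Lemma 3.7 then forces $(X,F(X))\in\mathcal M$. **QED**

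We close with three remarks.

First, consider $\Psi=\frac12\|\Phi\|_2^2$ itself, and let $E_{ll}$ be the diagonal matrix units. If $t\Psi$ is a $p$-merit function, evaluation at $(-E_{11},0)$ gives $t\ge1/4$. Evaluation at $(-I,0)$ then gives $L_p(t\Psi)\ge n^{1-2/p}$, which is the first row of the table. For $1\le p\le2$, on the other hand, a multiple of $\Psi$ is optimal in order. Indeed, (1) at the origin with $H_l=(E_{ll},0)$, together with Jensen's inequality, gives $L_p(f)\ge n^{2/p-1}/4$ for every $p$-merit function. By the case $p=2$ of Theorem 3.2, the $p$-merit function $8n^{2/p-1}\Psi$ attains this order.

Second, the gap between $q^3$ and $q$ is caused by noncommutativity. For diagonal matrices, $W$ is symmetric in the proof of Theorem 3.2, so $\beta$ can be replaced by $1$. In the vector case, $\|\Phi\|_q^2$ thus already achieves order $q$.

Third, $\rho$ can be evaluated by bisection over convex feasibility problems. For $t\ge0$, we have $\rho(z)\le t$ exactly when some $\omega\in\Omega$ with $\mu\ge0$ satisfies
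$$\|\Xi\|_{q/2}+\tfrac34\mu^2-t\mu\le t^2 .$$
This system is convex in the variables $(A,B,\Xi,\mu)$, because $A^2+B^2+A\circ B=\frac12(A^2+B^2+(A+B)^2)$. Solving it costs more than a matrix square root, and we make no claim about total running time.

## References

[1] Tsuyoshi Ando, *Comparison of Norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$,* Math. Z., No. 197, pp. 403–409, 1988.

[2] Keith Ball, Eric A. Carlen and Elliott H. Lieb, *Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms,* Invent. Math., No. 115, pp. 463–482, 1994.

[3] Shujun Bi, Shaohua Pan and Jein-Shan Chen, *The Same Growth of FB and NR Symmetric Cone Complementarity Functions,* Optim. Lett., No. 6, pp. 153–162, 2012.

[4] Manuel Cepedello Boiso, *On Regularization in Superreflexive Banach Spaces by Infimal Convolution Formulas,* Studia Math., No. 129, pp. 265–284, 1998.

[5] Jein-Shan Chen, Defeng Sun and Jie Sun, *The $SC^1$ Property of the Squared Norm of the SOC Fischer-Burmeister Function,* Oper. Res. Lett., No. 36, pp. 385–392, 2008.

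[6] E. Brian Davies, *Lipschitz Continuity of Functions of Operators in the Schatten Classes,* J. London Math. Soc. (2), No. 37, pp. 148–157, 1988.

[7] Chao Ding, *A Note on Approximate Projection onto the Semidefinite Complementarity Set,* Preprint, arXiv:2611.29199, 2026.

[8] Israel Gohberg and Mark Krein, *Theory and Applications of Volterra Operators in Hilbert Space,* American Mathematical Society, 1970.

[9] Anatoli Juditsky and Arkadi Nemirovski, *Large Deviations of Vector-valued Martingales in 2-Smooth Normed Spaces,* Preprint, arXiv:0809.0813, 2008.

[10] Lingchen Kong, Levent Tunçel and Naihua Xiu, *The Fischer-Burmeister Complementarity Function on Euclidean Jordan Algebras,* Research Report CORR 2007-17, University of Waterloo, 2007, Revised: 2008.

[11] Jean-Michel Lasry and Pierre-Louis Lions, *A Remark on Regularization in Hilbert Spaces,* Israel J. Math., No. 55, pp. 257–266, 1986.

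[12] Olvi L. Mangasarian and Mikhail V. Solodov, *Nonlinear Complementarity as Unconstrained and Constrained Minimization,* Math. Program., No. 62, pp. 277–297, 1993.

[13] Allen L. Shields, *An Analogue of a Hardy-Littlewood-Fejér Inequality for Upper Triangular Trace Class Operators,* Math. Z., No. 182, pp. 473–484, 1983.

[14] Chee-Khian Sim, Jie Sun and Danny Ralph, *A Note on the Lipschitz Continuity of the Gradient of the Squared Norm of the Matrix-valued Fischer-Burmeister Function,* Math. Program., No. 107, pp. 547–553, 2006.

[15] Paul Tseng, *Merit Functions for Semi-definite Complementarity Problems,* Math. Program., No. 83, pp. 159–185, 1998.
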